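# Connecting the Dots in Linear Time: Clustering Curves and Hypersurfaces Among Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study clusters sampled near smooth $d$-dimensional surfaces in $\mathbb R^D$ and hidden among $N$ points, almost all of which are outliers. An exhaustive scan finds such a cluster once it has order $N^{d/(2D-d)}$ points, whereas fast methods based on nearest neighbors need about $N^{d/D}$. We show that the smaller rate can be reached in $O(N)$ operations for curves in any dimension and for hypersurfaces, provided the jitter is small. The algorithm starts from the few places where points of a cluster happen to be abnormally close together, and then follows the surface. For curves without jitter it also attains the sharp constant: it succeeds as soon as a curve carries $1+\theta$ times as many points per unit length as the best curve drawn through pure clutter, for any fixed $\theta>0$. For hypersurfaces, a variant tolerates the same order of jitter as the scan and runs in time $N^{1+o(1)}$.

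## 1. Introduction

Filaments in a galaxy catalog, or tracks in a detector, may account for a vanishing fraction of the points recorded. Such a structure barely changes the local density. What reveals it is the alignment of its points, and searching for alignments in every position and direction is expensive.

Arias-Castro, Chen and Lerman [1] exploit alignment in their higher-order spectral clustering (HOSC), and give it two attractive properties.

- It runs in time $N^{1+o(1)}$ if each point is compared only with slightly more than $\log N$ nearest neighbors [1, Sec. 1.4].
- It tells clusters from outliers when the cluster size $n$ exceeds $N^{d/(2D-d)}$ by slightly more than a logarithmic factor [1, Prop. 5]. This rate is the order of the largest number of outliers that lie on a smooth surface by chance [3].

The two properties do not hold together. At that sampling rate, a ball that reaches from a typical inlier to the next one contains about
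$$M:=N/n^{D/d}\approx N^{(D-d)/(2D-d)}$$
outliers, so the nearest neighbors are useless. We ask whether any algorithm has both properties. The answer is yes for curves and for hypersurfaces, with a restriction on the jitter for curves in dimension $D\ge3$.

### 1.1 Seeding and Tracking

The main idea is easiest to see for a curve with $n=N^{1/(2D-1)}$ points. Their typical spacing is $1/n$, but by the birthday paradox two of them lie within about $1/n^2$ of each other. That pair reveals a tangent line. The outliers produce only about $N^2n^{-2D}=N/n$ pairs this close, and each proposed tangent can be checked in about $n^{1-1/D}$ operations. Checking all of them therefore costs less than reading the data.

We now define the algorithm. Put $q=D-d$. Let $P_L$ and $P_L^\perp$ be the projections onto a linear subspace $L$ and its orthogonal complement, and let $\angle(L,L')=\|P_L-P_{L'}\|$. The parameters are a length $\epsilon$, a thickness $\eta\le\epsilon^2$, a threshold $m$, a mesh $a$ and a large constant $b$.

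**Slabs.** Every $d$-dimensional subspace is the graph, over some coordinate $d$-plane, of a matrix with entries in $[-1,1]$. Rounding the entries gives an explicit $\epsilon$-net $\mathcal N$ of $O(\epsilon^{-dq})$ subspaces. For each $L\in\mathcal N$, fix orthonormal coordinates $(t,y)\in L\times L^\perp$. A *slab* is a set
$$\sigma=z+[-\epsilon,\epsilon]^d\times\{\|y\|\le b\epsilon^2\},\qquad z\in\tfrac{\epsilon}{2D}\mathbb Z^d\times\tfrac{\epsilon^2}{2D}\mathbb Z^q,$$
that meets the unit cube. We identify it with the pair $(z,L)$.

For arbitrary pairs consisting of a point and a $d$-dimensional subspace, say that $(z',L')$ is *$r$-close* to $(z,L)$ if
$$\|z'-z\|\le r\epsilon,\qquad \|P_L^\perp(z'-z)\|\le r\epsilon^2,\qquad \angle(L,L')\le r\epsilon .$$
The *neighbors* of a pair are the slabs that are $(\log N)$-close to it.

**The test.** Cut $[-\epsilon,\epsilon]^d$ into $J^d$ equal cubes, where $J=\lceil\epsilon/\sqrt\eta\rceil$, and order them so that consecutive cubes share a face. A *template* is a function into $\mathbb R^q$ that is affine on each cube and satisfies the following conditions:

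- each piece has central value in $\eta\mathbb Z^q$ and slopes in $\sqrt\eta\,\mathbb Z$;
- the first piece is bounded by $b\epsilon^2$ on its cube;
- each later piece differs on its cube by at most $b\eta$ from the affine extension of the preceding piece.

A *sheet* of a slab consists of its points within vertical distance $b\eta$ of the graph of a template, in coordinates centered at $z$. The slab *passes* if one of its sheets contains at least $m$ data points.

**Seeds.** We use one of two initial lists of slabs.

- **(S1) Collisions.** Take a grid of mesh $a$. For each affinely independent set of data points $x_0,\dots,x_d$ in a common cell, list the neighbors of $(x_0,\operatorname{span}\{x_j-x_0\})$.
- **(S2) Sections.** Take a fixed finite family of $q$-dimensional flats that meets every admissible surface, as constructed in Section B.3. List the nonempty slabs whose centers lie within $\epsilon$ of these flats.

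> **Algorithm 1. Seeding and Tracking**
>
> **Input:** the data, the dimension $d$, and the parameters above.
>
> **Output:** clusters and a set of outliers.
>
> 1. Store the data in a grid of mesh $h=N^{-1/D}$.
> 2. Build an initial list by (S1) or (S2).
> 3. Test each listed slab once. Whenever a slab passes, add its neighbors to the list.
> 4. Label as outliers the points that lie in no slab that passed. Link two remaining points if they share such a slab, and return the connected components.

### 1.2 Generative Model

We use the model of [1], with more general outliers. Let $S_1,\dots,S_K$ be compact, connected, $d$-dimensional $C^2$ submanifolds without boundary. They have reach at least $1/\kappa$ and mutual distances at least $\delta$. Their $\tau$-neighborhoods $B(S_k,\tau)$ lie in $(0,1)^D$, with the convention $B(S_k,0)=S_k$. The number $\tau$ is the jitter.

The cluster $\mathcal X_k$ consists of $N_k$ points drawn from the uniform law $\mu_k$ on $B(S_k,\tau)$, where $n\le N_k\le\zeta n$. These points are the inliers. Each outlier has an unknown density on the cube bounded by $\zeta$. All $N$ points are independent. This includes the outliers of [1], which are uniform outside the $\delta_0$-neighborhoods of the surfaces, whenever the remaining volume is at least $1/\zeta$.

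The quantities $d,D,K,\kappa,\zeta$ are fixed. Constants may depend on them, and the algorithm knows them, as well as $n$ and $\tau$. Our sampling condition is
$$\lambda\big(N^{d/(2D-d)}\vee N\tau^{D-d}\big)\le n\le N^{d/D}.\tag{1}$$
The lower bound is the requirement of the scan statistic [1, Sec. 2.2]. The upper bound restricts attention to the difficult regime: a logarithmic factor above it, pairwise methods already work [2].

Time is counted in arithmetic operations, including square roots and integer parts. The notation $\tilde O$ hides powers of $\log N$.

### 1.3 Performance in Terms of Sampling Rate and Running Time

#### 1.3.1 Comparison with scanning

The multiscale detectors of Arias-Castro, Donoho and Huo [4] and of Arias-Castro, Efros and Levi [5] are the closest earlier algorithms. They count points in thin regions of every position and orientation. When $n\asymp N^{d/(2D-d)}$, the regions at the critical scale alone are more numerous than the data.

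| Clusters | Regions in a full scan | Time with (S1), small jitter |
|---|---|---|
| Curves in the plane | $N^{4/3}$ | $O(N)$ |
| Curves in $\mathbb R^D$ | $N^{(3D-2)/(2D-1)}$ | $O(N)$ |
| Hypersurfaces in $\mathbb R^D$ | $N^{2D/(D+1)}$ | $O(N)$ |

For curves, we know of no earlier near-linear-time guarantee at this sampling rate, even for detecting a single curve in the plane. Compared with [1, Prop. 5], we also remove the logarithm from the sampling condition and roughly square the required distance between outliers and clusters.

#### 1.3.2 Other methods

Counting points in slabs is used for manifold estimation by Genovese et al. [6] and by Aamari and Levrard [7], when the inliers form a fixed proportion of the data. Recent guarantees for graph-based manifold clustering [9, 10] do not cover dominant clutter.

Several of our ingredients are borrowed. Proposing a model from a minimal set of points is the principle of RANSAC [11], and NAPSAC [12] chooses those points near one another. Abnormally close pairs are exploited for variance estimation in [15]. Searching a few sections and then tracking is used for edges in images in [13, 14], and (S2) combines that idea with Hough voting. Growing a manifold from a seed appears in [8]. The templates are those of Kolmogorov and Tikhomirov [16].

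Our main new observation is that, at the smallest scale where a cluster still has a collision, the false collisions are few enough to be checked in sublinear time. This remains true all the way down to the rate (1).

### 1.4 Content

Section 2 states the guarantees. Section 3 explains why the seeds must depend on the data and lists the cases left open. The proofs are in the Appendix. The results are asymptotic, and we report no experiments.

## 2. Theoretical Guarantees

With constants $A,c_1,c_2$ chosen in the proofs, set
$$\epsilon=\Big(\frac{A\log N}{n}\Big)^{1/d}\vee\sqrt\tau,\qquad \eta=\epsilon^2\wedge\Big(\frac{c_1n}{N}\Big)^{1/q},\qquad m=c_2n\epsilon^d,\qquad a=\Big(\frac{\log^2N}{n^{d+1}}\Big)^{1/d^2}.$$
We call the output *accurate* if it has exactly $K$ clusters and, after relabeling,
$$\mathcal X_k\subset\hat{\mathcal X}_k\subset B(S_k,C_0\epsilon^2),\qquad k=1,\dots,K.\tag{2}$$
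If the outliers stay at distance $\delta_0>C_0\epsilon^2$ from the surfaces, (2) means that every point is labeled correctly. "With high probability" means with probability tending to one, uniformly over the model.

**Theorem 1.** *There are constants $\lambda_0,C_0,C$ with the following property. Assume (1) with $\lambda\ge\lambda_0$, assume $\delta>2C_0\epsilon^2$, and assume*
$$\tau\le n^{-(2d+1)/d^2}.\tag{3}$$
*Then, with high probability, Algorithm 1 with (S1) is accurate and runs in time*
$$O(N)+\tilde O\big(N^{C/\lambda}M^{d+1+d/D}\big),\qquad M=N/n^{D/d}.\tag{4}$$
*In particular, it runs in time $O(N)$ if $d=1$ or $d=D-1$.*

Linear time is optimal, since a point must be read before it is labeled. The separation required, of order $(\log N/n)^{2/d}$, is the one that [1] obtains without any outliers.

For every $d$ and $D$, the bound (4) is linear whenever $M$ is at most a small enough power of $N$. Linear time therefore always reaches a polynomial factor below the pairwise rate $N^{d/D}$.

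### 2.1 When the Jitter is Larger

At the critical sampling rate, (1) allows jitter of order $n^{-2/d}$, which is more than (3) allows. Sections remove this restriction.

**Theorem 2.** *Make the assumptions of Theorem 1, except (3). With high probability, Algorithm 1 with (S2) is accurate and runs in time $\tilde O(N^{1+C/\lambda}\,n^{D-d-1})$. When $d=1$, the factor $N^{C/\lambda}$ may be omitted.*

For hypersurfaces, this gives time $N^{1+o(1)}$ under the full condition $n\gg N^{d/(2D-d)}\vee N\tau$. For plane curves, a large constant $\lambda$ suffices for time $\tilde O(N)$.

### 2.2 The Sharp Constant for Curves

One might expect a fast method to lose at least a constant factor against exhaustive search. To make the comparison, we first identify the number of points per unit length that clutter produces by chance.

**Proposition 1.** *Let $\mathcal C_N$ be the largest number of points, among $N$ uniform points in the cube, that lie on an arc of length at most $1/2$ with $\kappa$-Lipschitz unit tangent. There is a constant $\gamma_D\in(0,\infty)$, depending only on $D$, such that*
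$$\frac{\mathcal C_N}{\nu_N/2}\to1\quad\text{in probability},\qquad\text{where }\nu_N=\gamma_D(\kappa^{D-1}N)^{1/(2D-1)}.$$

The order of magnitude is that of [3]. The limit comes from superadditivity, as in Hammersley's problem and its constrained variants [17].

**Theorem 3.** *Let $d=1$ and $\tau=0$, and suppose that the outlier densities are at most $1+o(1)$. Fix $\theta\in(0,1)$, and replace the lower bound in (1) by*
$$N_k\ge(1+\theta)\,\nu_N\operatorname{length}(S_k),\qquad k=1,\dots,K.$$
*There are constants $A,C_0$, now depending on $\theta$, and a choice of test in Step 3, with the following property. If $\delta>2C_0\epsilon^2$, then, with high probability, Algorithm 1 with (S1) is accurate and runs in time $O(N)$.*

By Proposition 1, a cluster with fewer than $(1-\theta)\nu_N$ points per unit length is sparser than some arcs made entirely of uniform clutter. Theorem 3 is sharp in this sense. We do not claim that $\gamma_D$ is the information-theoretic constant.

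## 3. Limitations and Open Cases

### 3.1 Seeds Fixed in Advance

Suppose that a list of slabs is chosen without seeing the data. Suppose also that, for every admissible surface, it contains a slab that is $C$-close to some pair $(s,T_s)$, where $T_s$ is the tangent space at $s$. If $\kappa\ge8$, the list must have at least $c\,\epsilon^{-q(d+2)}$ members.

To see this, take a $d$-sphere of radius $1/8$ centered in the cube, with an $\epsilon$-net of $O(\epsilon^{-d})$ points. Rotate it uniformly and translate it uniformly within a ball of radius $1/8$. A given slab is $C'$-close to the tangent pair at a given net point with probability $O(\epsilon^{dq}\epsilon^{d+2q})$. The claim follows by a union bound.

For curves at the critical rate, this lower bound is $N^{3(D-1)/(2D-1)}$ up to logarithms, which is superlinear when $D\ge3$. No fixed list can therefore replace the collisions.

### 3.2 Remaining Cases

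We do not obtain near-linear time at the critical rate in two situations:

- intermediate dimensions, $2\le d\le D-2$;
- curves in dimension $D\ge3$ with jitter as large as $n^{-2}$, since (3) requires $\tau\le n^{-3}$.

Theorems 1 and 2 give explicit polynomial bounds there. We do not know whether superlinear time is necessary.

## Appendix A. Preliminaries

The letters $c,C$ denote positive constants that may change from line to line, and $N$ is assumed large. Condition (1) gives
$$\tau\le\epsilon^2\le h\le\epsilon.\tag{5}$$
This also holds in the setting of Theorem 3. In particular, $\epsilon\to0$ and there are at most $N^{D+2}$ slabs.

### A.1 Large Deviations Bounds

If $X$ is a sum of independent Bernoulli variables, then [1, Lem. 1]
$$\mathbb P(X\le x)\le e^{-x}\ \text{ if }4x\le\mathbb EX,\qquad \mathbb P(X\ge x)\le e^{-x}\ \text{ if }x\ge8\,\mathbb EX.\tag{6}$$

The numbers of independent points falling in disjoint sets are negatively associated [19]. Consequently, increasing indicators of these counts, one for each set, are negatively correlated, and their sum obeys the Chernoff bounds.

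Finally, let $Z$ be the size of the largest subset of a family of independent points having some property that is inherited by subsets. Then [18]
$$\mathbb P(Z\ge\mathbb EZ+x)\le\exp\Big(-\frac{x^2}{2\mathbb EZ+2x/3}\Big).\tag{7}$$
This extends to a Poisson process of finite mean $V$. Take $k$ independent points, each present with probability $V/k$, and let $k\to\infty$.

### A.2 Some Geometrical Results

Let $S$ be one of the surfaces and $\mu$ its sampling law. We use the following standard consequences of the reach bound; see [20] and [1, Lems. 2 and 3].

**(G1)** For $s,s'\in S$, we have $\|P_{T_s}^\perp(s'-s)\|\le\frac\kappa2\|s'-s\|^2$ and $\angle(T_s,T_{s'})\le C\|s'-s\|$.

**(G2)** There is a constant $r_0>0$ with the following property. Suppose that $T_s$ is the graph over $L$ of a linear map of norm at most $D$. Then there is a function $g$ on the ball of radius $r_0$ about $P_Ls$ in $L$, with $\|\nabla^2g\|\le C$, whose graph lies in $S$ and contains $S\cap B(s,r_0)$.

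**(G3)** Let $\tau\le r\le1$. Every ball of radius $r$ has $\mu$-mass at most $Cr^d$, and at least $cr^d$ if its center is on $S$. The set $B(S,\tau)$ can be covered by $Cr^{-d}$ such balls.

Closeness is symmetric and transitive up to constants. Indeed, if $p'$ is $r$-close to $p$, then $p$ is $(r+r^2)$-close to $p'$. If also $p''$ is $r'$-close to $p'$, then $p''$ is $(r+r'+rr')$-close to $p$. From the lattice description, any pair has $\tilde O(1)$ neighbors, and they can be listed in time $\tilde O(1)$.

For $s\in S$, choose $L\in\mathcal N$ with $\angle(L,T_s)\le\epsilon$. Let $\sigma(s)$ be the slab of orientation $L$ whose center is nearest to $s$. It is $2$-close to $(s,T_s)$.

**Lemma 1.** *There are at most $\exp(CJ^d)$ templates, and each sheet has volume at most $C\epsilon^d\eta^q$. If $b$ is large enough, then $\sigma(s)$ contains $B(S,\tau)\cap B(s,\epsilon/2)$, as well as the graph of $g$ over its whole base $[-\epsilon,\epsilon]^d$. If also $\tau\le\eta$, the former set lies in a single sheet.*

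*Proof.* The small cubes have sides between $\sqrt\eta$ and $2\sqrt\eta$. There are thus at most $(CJ^2)^{q(d+1)}$ choices for the first piece of a template and $C$ choices for each later one. The volume bound is immediate.

Use coordinates centered at the center of $\sigma(s)$. The base coordinate $t_s$ of $s$ satisfies $\|t_s\|\le\epsilon/4$, $\|g(t_s)\|\le\epsilon^2/4$ and $\|\nabla g(t_s)\|\le2\epsilon$. Hence $\|g\|\le C\epsilon^2$ and $\|\nabla g\|\le C\epsilon$ on the base. Every point of $B(S,\tau)\cap B(s,\epsilon/2)$ lies over the base, within vertical distance $2\tau\le2\epsilon^2$ of the graph. This gives the two inclusions.

On each small cube, round the coefficients of the first-order Taylor polynomial of $g$ at the center. The result is within $C\eta$ of $g$ on that cube and on the adjacent ones, with $C$ independent of $b$. For large $b$, these pieces form a template within $(b-2)\eta$ of $g$, which proves the last claim. ∎

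The next lemma is a converse: a slab that captures substantial mass must be nearly tangent.

**Lemma 2.** *For every $\beta>0$ there is a constant $C_\beta$ such that each slab with $\mu(\sigma)\ge\beta\epsilon^d$ lies in $B(S,C_\beta\epsilon^2)$. There are $\tilde O(\epsilon^{-d})$ such slabs.*

*Proof.* Write $\sigma=(z,L)$, choose $s\in S$ within distance $\tau$ of $\sigma$, and put $\alpha=\angle(L,T_s)$. There is a unit vector $v\perp L$ with $\|P_{T_s}v\|=\alpha$. Every $x\in\sigma\cap B(S,\tau)$ satisfies
$$\|x-s\|\le C\epsilon,\qquad \|P_{T_s}^\perp(x-s)\|\le C\epsilon^2,\qquad |\langle v,x-s\rangle|\le C\epsilon^2,$$
where the middle bound comes from (G1). It follows that $|\langle P_{T_s}v,x-s\rangle|\le C\epsilon^2$.

If $\alpha>0$, these points therefore lie in a box with $d-1$ sides of length $C\epsilon$, one side of length $C\epsilon^2/\alpha$, and $q$ sides of length $C\epsilon^2$. Cover the box by $C\epsilon^{1-d}/\alpha$ balls of radius $\epsilon^2$. By (G3), $\mu(\sigma)\le C\epsilon^{d+1}/\alpha$, so $\alpha\le C\epsilon/\beta$.

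Thus $\sigma$ is $C_\beta$-close to $(s,T_s)$. The inclusion follows from (G2) applied over $T_s$, after enlarging $C_\beta$. By (G1), $\sigma$ is also a neighbor of $(s',T_{s'})$ for some $s'$ in a fixed $\epsilon$-net of $S$. This gives the count. ∎

## Appendix B. Main Proofs

### B.1 Tracking

Choose $c_2$ so that $\mu_k(B(s,\epsilon/8))\ge4c_2\epsilon^d$ for all $k$ and all $s\in S_k$. Call a test *$\beta$-valid* on the data if:

- **(T1)** $\sigma(s)$ passes for every $s\in\bigcup_kS_k$;
- **(T2)** every slab that passes contains at least $\beta n\epsilon^d$ inliers.

**Proposition 2.** *Fix $\beta>0$ and assume (5) and $n\le N^{d/D}$. Let $A$ and $C_0$ be large enough, and let $\delta>2C_0\epsilon^2$. With high probability, the following statements hold.*

*(i) Each cell of the grid of mesh $h$ contains $O(\log N)$ points. The points of any slab can be retrieved in time $\tilde O((\epsilon/h)^d)$.*

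*(ii) Each ball $B(s,\epsilon/4)$ with $s\in S_k$ contains at least $m$ points of $\mathcal X_k$.*

*(iii) Suppose that the test is $\beta$-valid and that, for each $k$, the initial list contains $\sigma(s)$ for some $s\in S_k$. Then the output is accurate, and only $\tilde O(\epsilon^{-d})$ slabs pass or are added to the list.*

*Proof.* (i) By (G3), the expected number of points in a cell is at most $\zeta Nh^D+Cnh^d\le C$. Apply (6) and a union bound. By (5), a slab meets $O((\epsilon/h)^d)$ cells, and these can be listed from an $h$-net of its base.

(ii) Apply (6) to the balls of radius $\epsilon/8$ centered on an $\epsilon/8$-net of $S_k$. The union bound succeeds for large $A$, because $m\ge c_2A\log N$.

(iii) Put $x=\beta n\epsilon^d/K$. By (6) and a union bound, for large $A$ no slab with $N_k\mu_k(\sigma)\le x/8$ contains $x$ or more points of $\mathcal X_k$. By (T2), a slab that passes does contain at least $x$ points of some $\mathcal X_k$. It therefore has $\mu_k(\sigma)\ge\beta\epsilon^d/(8K\zeta)$. Lemma 2 places it inside $B(S_k,C_0\epsilon^2)$ and bounds the number of such slabs. Each of them has $\tilde O(1)$ neighbors.

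Any two points of $S_k$ are joined by a chain in $S_k$ with steps of length at most $\epsilon/4$. If $s,s'$ are consecutive, then $\sigma(s')$ is $C$-close to $\sigma(s)$ by (G1), so it is a neighbor of $\sigma(s)$. By (T1) and induction along chains, every $\sigma(s)$ with $s\in S_k$ is tested and passes.

By Lemma 1, these slabs cover $\mathcal X_k$. Consecutive ones share the points of $\mathcal X_k\cap B(s,\epsilon/4)$, which is nonempty by (ii). Hence $\mathcal X_k$ lies in one component. Finally, the sets $B(S_k,C_0\epsilon^2)$ are disjoint, and every slab that passes lies in one of them and meets the corresponding cluster. This proves (2), with exactly $K$ components. ∎

**Proposition 3.** *Under (1), for suitable $c_1,A,\lambda_0$, the template test is $(c_2/2)$-valid with high probability. On a slab containing $p\ge1$ points, it takes time $\tilde O(pN^{C/\lambda})$, or $\tilde O(p)$ if $d=1$.*

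*Proof.* By Lemma 1, the expected number of outliers in a sheet is at most $CN\epsilon^d\eta^q\le Cc_1n\epsilon^d$. Choose $c_1$ so that this is at most $m/16$. Next choose $A$ large enough for Proposition 2 and for $e^{-m/2}\le N^{-D-4}$. If $\lambda_0\ge1/c_1$, then $\tau\le\eta$.

If $J>1$, then $\tau\le\eta<\epsilon^2$. In that case $\epsilon^d=A\log N/n$ and $\eta^q=c_1n/N$, so
$$J^d\le 2^d\epsilon^d\eta^{-d/2}\le CA\log N\,\Big(\frac{N^{d/(2D-d)}}{n}\Big)^{1+d/(2q)}\le\frac{CA\log N}{\lambda}.$$
In all cases, there are at most $CN^{C/\lambda}$ templates. This is at most $N$ when $\lambda_0$ is large.

By (6) and a union bound, with high probability every sheet of every slab contains fewer than $m/2$ outliers. This gives (T2). Property (T1) follows from Lemma 1 and Proposition 2(ii).

Trying all templates gives the first time bound. When $d=1$, templates are paths in a layered graph of size polynomial in $J=O(\log N)$. The count is additive along a path, so dynamic programming gives the second bound. ∎

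These events hold simultaneously for all slabs. They therefore apply to initial lists that depend on the data. Apart from testing the initial list, Steps 3 and 4 cost
$$O(N)+\tilde O\big(\epsilon^{-d}(\epsilon/h)^dN^{C/\lambda}\big)=O(N)+\tilde O\big(N^{d/D+C/\lambda}\big)=O(N)\tag{8}$$
for large $\lambda_0$. Repeated slabs are recognized with a search tree, at logarithmic cost.

### B.2 Proof of Theorem 1

Condition (3) gives $\epsilon=(A\log N/n)^{1/d}$ and $\tau\le a\epsilon$. We also have
$$a\le\epsilon,\qquad na^d\to0,\qquad a^{-d}(na^d)^{d+1}=\log^2N.$$

*Every cluster has a good collision.* Fix $k$. By (G3), at most $Ca^{-d}$ cells of mesh $a$ meet $B(S_k,\tau)$, and each has mass at most $Ca^d$. Since the total mass is one, at least $ca^{-d}$ cells have mass at least $ca^d$. Call these cells rich.

A rich cell contains at least $d+1$ points of $\mathcal X_k$ with probability at least $c(na^d)^{d+1}$. These events are negatively correlated. By Chebyshev's inequality, at least $c\log^2N$ of them occur, with high probability.

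Condition on the cell of every point of $\mathcal X_k$. The points in a cell $Q$ are then independent with law $\mu_k(\cdot\mid Q)$. Let $\omega>0$ be a small constant, so that $\omega a\ge\tau$ for large $N$. For any flat $F$ of dimension less than $d$, a covering by balls of radius $\omega a$ gives
$$\mu_k\big(Q\cap B(F,\omega a)\big)\le C\omega^{1-d}(\omega a)^d=C\omega a^d.$$
Consider the first $d+1$ points $x_0,\dots,x_d$ of $\mathcal X_k$ in a rich cell that has that many. If $\omega$ is small enough, then with probability at least $1/2$ each $x_j$ is at distance at least $\omega a$ from the affine hull of its predecessors. Different cells are conditionally independent, so with high probability this happens in some cell.

For such a tuple, let $s$ be the point of $S_k$ nearest to $x_0$, and put $L_0=\operatorname{span}\{x_j-x_0\}$. The vectors $x_j-x_0$ have norms at most $Ca$ and Gram–Schmidt heights at least $\omega a$. Every unit vector of $L_0$ is therefore a combination of them with coefficients bounded by $C/a$. By (G1), their components normal to $T_s$ are at most $C(a^2+\tau)$. Hence
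$$\angle(L_0,T_s)\le C(a+\tau/a)\le C\epsilon .$$
Since also $\|x_0-s\|\le\tau\le\epsilon^2$, the slab $\sigma(s)$ is a neighbor of $(x_0,L_0)$. Propositions 2 and 3 now give accuracy.

*There are few collisions.* If a cell contains $v$ points in expectation, it contains at most $v^{d+1}$ subsets of size $d+1$ in expectation. Each cell receives at most $\zeta Na^D$ outliers in expectation. At most $Ca^{-d}$ cells also receive inliers, at most $Cna^d$ each in expectation. The expected total number of subsets is thus at most
$$Ca^{-D}(Na^D)^{d+1}+Ca^{-d}(na^d)^{d+1}=CN^{d+1}a^{dD}+C\log^2N=\tilde O(M^{d+1}).$$
By Markov's inequality, the actual number is $\tilde O(M^{d+1})$ with high probability.

*Running time.* A cell is indexed by $D$ integers bounded by $N^2$, so radix sort groups the data by cell in time $O(N)$. Each subset gives $\tilde O(1)$ slabs. Since $(\epsilon/h)^d=AM^{d/D}\log N$, each slab is retrieved and tested in time $\tilde O(M^{d/D}N^{C/\lambda})$. Together with (8), this proves (4).

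Finally, (1) gives $M\le N^{(D-d)/(2D-d)}$, and
$$\frac{D-d}{2D-d}\Big(d+1+\frac dD\Big)=\begin{cases}1-\dfrac1{D(2D-1)},&d=1,\\[2mm]1-\dfrac1{D(D+1)},&d=D-1.\end{cases}$$
In both cases, (4) is $O(N)$ for large $\lambda_0$. ∎

### B.3 Proof of Theorem 2

For each coordinate $d$-plane $E$, take the flats $P_E^{-1}(v)$, where $v$ runs over an $r_0/2$-net of the unit cube of $E$. This is a family of $O(1)$ flats. By (G2), the projection of $S_k$ onto some $E$ contains a ball of radius $r_0$. Hence one of the flats contains a point $s\in S_k$. The slab $\sigma(s)$ is nonempty and centered within $\epsilon$ of $s$, so it is listed. Propositions 2 and 3 give accuracy.

We compute the contents of all the listed slabs together. One pass through the data collects the points within $C\epsilon$ of the flats. By Proposition 2(i), there are $\tilde O(N\epsilon^d)$ of them. For each such point and each $L\in\mathcal N$, record the $O(1)$ slabs of orientation $L$ that contain the point. Then sort the records by slab.

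Since $\epsilon^{-d}\le n$, the number of records is
$$\tilde O(N\epsilon^d\epsilon^{-dq})=\tilde O(Nn^{q-1}).$$
Proposition 3 and (8) give the stated time. ∎

## Appendix C. Proofs for the Sharp Constant

Here $d=1$ and $q=D-1$. Put $\xi=(\kappa^qN)^{-1/(2q+1)}$, so that $\nu_N=\gamma_D/\xi$.

### C.1 Definition of the Constant

Take a Poisson process of unit intensity on $\mathbb R\times\mathbb R^q$. Let $Z_u$ be the largest number of its points on the graph of a function $f:[0,u]\to\mathbb R^q$ with $f(0)=f'(0)=0$ and with $1$-Lipschitz derivative.

Select an optimizer measurably, using only the points with $t\le u$, and continue it from its final value and slope. Translations and the shears $(t,y)\mapsto(t,y-pt)$ preserve the law of the process. Therefore $\mathbb EZ_{u+v}\ge\mathbb EZ_u+\mathbb EZ_v$, and we may define
$$\gamma_D=\lim_{u\to\infty}\frac{\mathbb EZ_u}{u}=\sup_{u>0}\frac{\mathbb EZ_u}{u}>0.$$

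For $u\ge1$, the construction in Lemma 1 covers each admissible graph by one of $e^{Cu}$ fixed sets of volume $Cu$. Hence $\mathbb P(Z_u\ge x)\le e^{Cu-x}$ for $x\ge C'u$, which shows that $\gamma_D<\infty$.

We also need the set
$$\mathcal H=\Big\{\Big(\int_0^1w(t)\,dt,\ \int_0^1(1-t)w(t)\,dt\Big):\ \|w(t)\|\le1\Big\}\subset\mathbb R^{2q}.$$
It is bounded, convex and symmetric, and it contains a neighborhood of the origin. By Taylor's formula, a value and slope $(y,p)$ at $t$ can be joined to $(y',p')$ at $t+\Delta$ by a function with $\kappa$-Lipschitz derivative exactly when
$$\Big(\frac{p'-p}{\Delta},\ \frac{y'-y-\Delta p}{\Delta^2}\Big)\tag{9}$$
belongs to $\kappa\mathcal H$.

**Lemma 3.** *For each $\theta\in(0,1)$ there are $\kappa'>\kappa$ and $A'$ with the following property. Suppose that $A'\xi\log N\le\epsilon=o(1)$ and that the outlier densities are at most $1+o(1)$. Consider all graphs of functions $f$ over an interval of length $2\epsilon$ in some $L\in\mathcal N$, where $\|f'\|\le1$ and $f'$ is $\kappa'$-Lipschitz. With high probability, each of them contains at most $(1+\theta)2\epsilon\nu_N$ outliers.*

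*Proof.* Only graphs that meet the cube matter. Extend $f$ affinely in both directions. Let $t_1$ be the last multiple of $\xi$ before the interval, and put $t_0=t_1-\xi$. Round the value and slope at $t_0$ to grids of mesh $c\xi^2$ and $c\xi$. By (9), for small $c$ the rounded data can still be joined to $(f(t_1),f'(t_1))$. The original graph is therefore part of a graph over an interval of length $2\epsilon+2\xi$, with $\kappa'$-Lipschitz derivative, that starts from one of $N^C$ fixed initial conditions. Here $C$ does not depend on $A'$.

Fix one initial condition. All graphs starting from it lie in a region of volume $o(1)$. Within that region, each outlier can be coupled to be a subset of a Poisson process of intensity $1+o(1)$. The outliers there are thus dominated by a Poisson process of intensity $N'=(1+o(1))N$. After a shear and a rescaling, the largest count is dominated by $Z_u$, where
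$$u=(2\epsilon+2\xi)(\kappa'^{\,q}N')^{1/(2q+1)}.$$
If $\kappa'$ is close enough to $\kappa$, then $\mathbb EZ_u\le\gamma_Du\le(1+\theta/2)2\epsilon\nu_N$. By (7), the claimed bound fails with probability at most $\exp(-c\theta^2\epsilon/\xi)$. A union bound finishes the proof when $A'$ is large. ∎

### C.2 Proof of Proposition 1

*Upper bound.* Take $\epsilon=\xi\log^2N$ and cut an admissible arc into $\lceil1/(4\epsilon)\rceil$ pieces of length at most $2\epsilon$. Each piece is a graph over some $L\in\mathcal N$, with slope $O(\epsilon)$ and with $(1+o(1))\kappa$-Lipschitz derivative. Lemma 3 gives $\mathcal C_N\le(1+\theta+o(1))\nu_N/2$ with high probability, for every fixed $\theta$.

*Lower bound.* With high probability, the sample contains the restriction to the cube of a Poisson process of intensity $(1-\theta)N$. Put the origin at the center of the cube. Measure $t$ in units of $\xi'=(1-\theta)^{-1/(2q+1)}\xi$ and $y$ in units of $\kappa\xi'^2$, so that the intensity is one.

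Fix $u$ with $\mathbb EZ_u\ge(1-\theta)\gamma_Du$, and concatenate $k=\lfloor(1-\theta)/(2u\xi')\rfloor$ optimizers as in Section C.1. Symmetrize each selection using an independent random reflection $y\mapsto-y$. The counts and slope increments of the pieces are then independent and identically distributed. The increments are bounded and have mean zero.

By the law of large numbers, the largest slope is $o(k)$ in probability, which is $o(1)$ in the original units. With high probability, the graph therefore stays in the cube and has length at most $1/2$. Its curvature is at most $\kappa$. Again by the law of large numbers, it carries at least $(1-C\theta)\nu_N/2$ points. Let $\theta\to0$. ∎

### C.3 Proof of Theorem 3

If $n\ge\lambda_0N^{1/(2D-1)}$, apply Theorem 1. Otherwise $n$ is of order $1/\xi$, and $\epsilon/\xi$ is of order $A\log N$. Take $\kappa'$ from Lemma 3, applied with $\theta/4$. Fix $\kappa''\in(\kappa,\kappa')$ and a polytope $\mathcal P$ with $\kappa''\mathcal H\subset\mathcal P\subset\kappa'\mathcal H$.

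*The test.* Given a slab, form a directed acyclic graph as follows.

- A vertex $(t,y,p)$ consists of a data point $(t,y)$ of the slab and a slope $p$. The slope lies in a grid of mesh $\xi/\log^2N$ and satisfies $\|p\|\le\epsilon\log N$.
- There is an edge from $(t,y,p)$ to $(t+\Delta,y',p')$ if $\Delta\ge\xi/\log N$ and the vector (9) belongs to $\mathcal P$.

The slab passes if there is a path with at least $(1+\theta/2)2\epsilon\nu_N$ vertices.

The expected number of points in a slab is at most $CN\epsilon^{2q+1}+Cn\epsilon=\tilde O(1)$. By (6), with high probability every slab contains $\tilde O(1)$ points. A longest path is then found in time $\tilde O(1)$.

*Verifying (T2).* The points of a path lie on the graph of a function with $\kappa'$-Lipschitz derivative and slope $o(1)$. For large $A$, Lemma 3 shows that at most $(1+\theta/4)2\epsilon\nu_N$ of them are outliers. A slab that passes therefore contains at least $\theta\epsilon\nu_N/2\ge\beta n\epsilon$ inliers, where $\beta>0$ does not depend on $A$.

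*Verifying (T1).* Consider a slab $\sigma(s)$ with $s\in S_k$. By Lemma 1, it contains a part of $S_k$ that is the graph of a function $g$ over $[-\epsilon,\epsilon]$. Since $\|g'\|\le C\epsilon$ and the curvature is at most $\kappa$, we have $\|g''\|\le(1+o(1))\kappa$.

Fill the base with intervals of length $\ell=\xi/\sqrt{\log N}$, separated by gaps of length $\xi/\log N$. The graph over each interval contains a point of $\mathcal X_k$ with probability at least
$$1-e^{-(1+\theta)\nu_N\ell}=(1+\theta-o(1))\nu_N\ell .$$
By negative association, at least $(1+\theta/2)2\epsilon\nu_N$ intervals are occupied, except with probability $\exp(-c\theta^2\epsilon/\xi)$. For large $A$, this holds simultaneously for all slabs of the form $\sigma(s)$.

Choose one inlier over each occupied interval and attach to it the rounded value of $g'$. Rounding changes each vector (9) by $O(1/\log N)$. These vectors therefore lie in $\kappa''\mathcal H\subset\mathcal P$, and the chosen vertices form a path of the required length.

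*Conclusion.* The test is $\beta$-valid with high probability, so Proposition 2 applies. The collision argument of Section B.2 does not depend on the test or on the size of $\lambda$, and it gives accuracy. The total time is
$$O(N)+\tilde O\big(N^{1/D}+M^{2+1/D}\big)=O(N)+\tilde O\big(N^{1-1/(D(2D-1))}\big)=O(N).\qquad∎$$
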